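# Hitting Time from Hitting Probability without Elitism: Moments, Tails and a Sharp Knapsack Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Chong and Yao bound the mean hitting time of an elitist evolutionary algorithm by linear expressions in the hitting probabilities of its fitness levels. Their bounds need elitism, concern only the mean, and can be loose when states of equal fitness behave differently. This paper extends the bounds to every convergent algorithm on a finite state space, every partition and every moment. It then shows that the drift conditions for the coefficients control both tails of the hitting time. In particular, a lower tail bound holds even when levels are skipped or revisited. The method is applied to the (1+1) EA on the knapsack problem with unit weights and arbitrary values. The mean hitting time is proved to be $O(n^2)$, which settles a conjecture of Friedrich et al. When the optimum is unique, the leading constant and the limit distribution are also determined.

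**Index Terms:** evolutionary algorithms, hitting time, hitting probability, drift analysis, tail bounds, knapsack problem

## I. Introduction

The hitting time $T$ of an evolutionary algorithm (EA) counts the generations until an optimum first appears. A convenient way to estimate it is to group the states into levels $S_0,\ldots,S_K$, where $S_0$ is the optimal set. For an elitist EA, levels ordered by fitness and an initial state $X\in S_k$, He, Chong and Yao [1] proved

$$\sum_{\ell=1}^{k}\frac{h^{\min}_{k,\ell}}{p^{\max}_\ell}\le \mathbb E_X[T]\le\sum_{\ell=1}^{k}\frac{h^{\max}_{k,\ell}}{p^{\min}_\ell}.\tag{1}$$

Here $h_{k,\ell}$ is the probability of hitting $S_\ell$ from a state of $S_k$, and $p_\ell$ is the probability of leaving $S_\ell$ in one step. They also gave drift conditions under which coefficients $c_{k,\ell}$ may replace the hitting probabilities.

Two limitations are named in [1]: the bounds do not cover non-elitist EAs, and they may be loose on functions that are not level-based. In addition, (1) bounds only the mean. The question is how much these coefficients determine about $T$, and whether the order of the levels is needed.

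This paper makes two contributions to the method. First, it removes elitism and the order of the levels. The probability $p_\ell$ is replaced by the probability $q_\ell$ of leaving $S_\ell$ forever. The powers of the matrix $M=(c_{k,\ell}/q_\ell)$ then bound all moments of $T$, and (1) is the first-moment case for elitist EAs.

Secondly, it proves that coefficients satisfying the lower drift conditions give

$$\mathbb E_X\big[(1+\lambda)^{-T}\big]\le\big((I+\lambda M)^{-1}\mathbf 1\big)_k\qquad\text{for all }\lambda\ge0.\tag{2}$$

The linear lower bound is the derivative of (2) at $\lambda=0$. Thus the coefficients constructed in [1] also yield tail bounds, with no further assumption.

The application is the (1+1) EA on the knapsack problem with $n$ unit weights, capacity $B$ and arbitrary values. We prove the bound $O(n^2)$ conjectured in [12]. If the optimum is unique and $\min\{B,n-B\}\to\infty$, the mean hitting time from the empty knapsack is $(e\pi^2/6+o(1))n^2$, whatever the values are.

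Section II discusses earlier work and Section III fixes notation. Section IV treats moments, and Section V treats drift conditions and tails. Section VI contains the application, and Section VII concludes.

## II. Related Work

The fitness level method is due to Wegener [2]. Sudholt [3] strengthened its lower bound with a constant coefficient. Doerr and Kötzing [4] used one visit probability per level, and He and Zhou [5] introduced the coefficients $c_{k,\ell}$. For functions that are not level-based, the subset method [6] stops the chain when it leaves a chosen set of states, which gives lower bounds only. All these results concern the mean for elitist EAs. The level-based theorem [10] gives upper bounds for non-elitist populations under different assumptions. Wang [11] recently used residual estimates on partitions that are not level-based to study sensitivity to the mutation rate.

Witt [7] added tail bounds to the method, and Doerr [8] expressed its upper bound as stochastic domination. Witt's lower tail requires that no level is skipped, and he notes that his upper tail can be arbitrarily loose otherwise. General drift theorems with tails [9] instead require exponential moment estimates for the one-step change of a drift function.

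For linear functions under a cardinality constraint, Friedrich et al. [12] proved $O(n^2\log(Bv_{\max}))$, where $v_{\max}$ is the largest value. They gave an instance needing $\Omega(n^2)$ and conjectured the bound $O(n^2)$. Neumann, Pourhassan and Witt [13], working with the minimization form, obtained $O(n^2\log B)$ in general. They obtained $O(n^2)$ for a special class of values and for randomized local search. To our knowledge, these are the best previous bounds.

Several tools used below are classical. Theorem 1 combines the last-exit decomposition [16] with Kac's moment formula [17]. Theorem 2(3) uses a standard argument for Markov decision processes [18]. The function $g$ in Lemma 1 adapts Witt's capped weights [14], which belong to adaptive drift analysis [15] and were also used in [13]. The main new arguments are the proof of (2) and the analysis in Section VI.

## III. Preliminaries

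### A. The Markov Chain and Its Levels

An EA is modelled by a homogeneous Markov chain $(X^{[t]})_{t\ge0}$ on a finite set $S$, with transition probabilities $p(X,Y)$. The optimal set $S_0$ is made absorbing, and we assume it is reached almost surely from every state. Elitism is not assumed.

A *level partition* $(S_0,\ldots,S_K)$ divides the non-optimal states into arbitrary non-empty sets $S_1,\ldots,S_K$. We write $S_{[i,j]}=S_i\cup\cdots\cup S_j$. The chain is *level-based* if each $p(X,S_j)$ depends only on the level of $X$.

### B. Hitting Time, Hitting Probability and Escape Probability

Let $T=\min\{t:X^{[t]}\in S_0\}$ and
$$\mu_r(X)=\mathbb E_X\binom{T+r-1}{r}.$$
The mean hitting time is $m(X)=\mu_1(X)$. Let $G(X,A)$ be the expected number of times $t<T$ with $X^{[t]}\in A$.

**Definition 1.** The *hitting probability* $h(X,S_\ell)$ is the probability that the chain started at $X$ lies in $S_\ell$ at some time $t\ge0$. For $X\in S_\ell$ with $\ell\ge1$, the *escape probability* is
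$$q(X)=1-\sum_Yp(X,Y)h(Y,S_\ell).$$

The extreme values of $h(\cdot,S_\ell)$ on $S_k$ are $h^{\min}_{k,\ell}$ and $h^{\max}_{k,\ell}$. On $S_\ell$, those of $q$ are $q^{\min}_\ell$ and $q^{\max}_\ell$, and those of $p(\cdot,S_{[0,\ell-1]})$ are $p^{\min}_\ell$ and $p^{\max}_\ell$. Convergence implies $q_\ell^{\max}>0$.

The drift of a function $V$ is $\Delta V(X)=V(X)-\sum_Yp(X,Y)V(Y)$. If $P$ is the transition matrix on the non-optimal states, then $G=(I-P)^{-1}$. This gives the following standard identity.

**Proposition 1.** If $V=0$ on $S_0$, then $V(X)=\sum_{Y\notin S_0}G(X,Y)\Delta V(Y)$.

### C. Previous Results

**Proposition 2** ([1, Theorems 2 and 3]). Suppose the EA is elitist, the levels are ordered by decreasing fitness, and all $p^{\min}_\ell>0$. Then (1) holds. Moreover, let $c_{k,\ell}\in[0,1]$, with $c_{\ell,\ell}=1$ and $c_{k,\ell}=0$ for $k<\ell$. If
$$c_{k,\ell}\le\sum_jp(X,S_j)c_{j,\ell}\qquad(k>\ell,\ X\in S_k),$$
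then $c_{k,\ell}\le h^{\min}_{k,\ell}$. The reverse inequalities imply $c_{k,\ell}\ge h^{\max}_{k,\ell}$.

## IV. Estimate Moments by Hitting Probability

This section extends (1) to arbitrary partitions and all moments. A non-negative $K\times K$ matrix $M$ is a *lower occupation matrix* if $M_{k,\ell}\le G(X,S_\ell)$ for all $k,\ell\ge1$ and $X\in S_k$. It is an *upper occupation matrix* if the reverse inequalities hold.

**Theorem 1.** Let $(S_0,\ldots,S_K)$ be a level partition, and let $X\in S_k$ with $k\ge1$.

(1) The matrix $(h^{\min}_{k,\ell}/q^{\max}_\ell)$ is a lower occupation matrix. Every lower occupation matrix satisfies $\mu_r(X)\ge(M^r\mathbf 1)_k$ for all $r\ge0$.

(2) If all $q^{\min}_\ell>0$, then $(h^{\max}_{k,\ell}/q^{\min}_\ell)$ is an upper occupation matrix. Every upper occupation matrix satisfies $\mu_r(X)\le(M^r\mathbf 1)_k$ for all $r\ge0$.

*Proof.* The drift of $h(\cdot,S_\ell)$ equals $q$ on $S_\ell$ and vanishes elsewhere. Proposition 1 gives $h(X,S_\ell)=\sum_{Y\in S_\ell}G(X,Y)q(Y)$. Hence
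$$q_\ell^{\min}G(X,S_\ell)\le h(X,S_\ell)\le q_\ell^{\max}G(X,S_\ell),\tag{3}$$
which proves the first claim of each part.

For $r\ge1$ we have $\binom{T+r-1}{r}=\sum_{t<T}\binom{T-t+r-2}{r-1}$. The Markov property therefore gives
$$\mu_r(X)=\sum_{Y\notin S_0}G(X,Y)\mu_{r-1}(Y).$$
The moment bounds follow by induction from $\mu_0=1$. ∎

For an elitist EA with fitness levels, $q(X)=p(X,S_{[0,\ell-1]})$ on $S_\ell$, so the case $r=1$ is (1). For a level-based chain, elitist or not, the two displayed matrices coincide and give every moment exactly.

The columns of $M$ can be estimated separately. Atypical states may thus be collected in one level, whose column is bounded by Proposition 1, while (3) is used for the others. The chain may enter and leave that level any number of times.

## V. Drift Analysis of Hitting Probability and Tails

This section gives one-step conditions for the coefficients and derives tail bounds from them.

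### A. Drift Function and Drift Conditions

**Definition 2.** For $1\le\ell\le K$, take $q_\ell>0$ and $c_{k,\ell}\in[0,1]$ with $c_{0,\ell}=0$ and $c_{\ell,\ell}=1$. Put $c(X,S_\ell)=c_{k,\ell}$ for $X\in S_k$. These numbers form a *lower system* if
$$\Delta c(X,S_\ell)\le q_\ell\,\mathbf 1\{X\in S_\ell\}\qquad(X\notin S_0,\ 1\le\ell\le K).\tag{4}$$
They form an *upper system* if the reverse inequalities hold. The matrix of a system is $M=(c_{k,\ell}/q_\ell)_{1\le k,\ell\le K}$.

The coefficients of Proposition 2 form such systems, with $q_\ell=p^{\max}_\ell$ and $q_\ell=p_\ell^{\min}$ respectively.

**Theorem 2.** Let $(S_0,\ldots,S_K)$ be a level partition.

(1) A lower system satisfies $c_{k,\ell}\le h^{\min}_{k,\ell}$ and $q_\ell\ge q_\ell^{\max}$.

(2) An upper system satisfies $c_{k,\ell}\ge h^{\max}_{k,\ell}$ and $q_\ell\le q_\ell^{\min}$.

(3) If all $p_\ell^{\min}>0$, there are a lower system and an upper system that are each sharp in the following sense. For every $\ell$, there are representatives $X_k\in S_k$ such that the chain $\bar p(k,j)=p(X_k,S_j)$, started at any $k\geq1$, spends expected time exactly $c_{k,\ell}/q_\ell$ at $\ell$.

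*Proof.* (1) The process $c(X^{[t]},S_\ell)$, stopped on reaching $S_0\cup S_\ell$, is a bounded submartingale. Its final value is the indicator of hitting $S_\ell$, so $c(X,S_\ell)\le h(X,S_\ell)$. For $X\in S_\ell$ this gives $q(X)\le\Delta c(X,S_\ell)\le q_\ell$.

(2) Reverse the inequalities.

(3) Fix $\ell$ and consider the columns $(c_{k,\ell})_k$ satisfying (4) outside $S_\ell$. They form a non-empty compact set closed under coordinatewise maxima, so there is a largest one. Each level $k\ne0,\ell$ contains a state $X_k$ at which this column has zero drift, since otherwise $c_{k,\ell}$ could be increased. Let $X_\ell$ maximize the drift on $S_\ell$, and let $q_\ell$ be that maximum.

The chain $\bar p$ can always move to a smaller index, so it converges. Its hitting probabilities of $\ell$ are therefore $c_{k,\ell}$, and its escape probability at $\ell$ is $q_\ell>0$. Now apply (3) to $\bar p$. For the upper system, use the smallest column and the minimum drift. ∎

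Every system for the EA is also a system for $\bar p$. Hence no other system improves any entry of the matrices in part (3).

### B. Tail Bounds

Lower bounds on the moments do not imply (2), because the moments enter its expansion with alternating signs. The next proof uses the drift conditions directly.

**Theorem 3.** Let $(S_0,\ldots,S_K)$ be a level partition, and let $X\in S_k$ with $k\ge1$.

(1) Let $M$ be the matrix of a lower system. For every $\lambda\ge0$, the matrix $I+\lambda M$ is invertible and (2) holds. Consequently,
$$\Pr\nolimits_X(T\le t)\le(1+\lambda)^t\big((I+\lambda M)^{-1}\mathbf 1\big)_k.$$

(2) Let $M$ be the matrix of an upper system. If $\lambda\ge0$ and $\lambda M$ has spectral radius less than $1$, then
$$\Pr\nolimits_X(T\ge t)\le(1-\lambda)^t\big((I-\lambda M)^{-1}\mathbf 1\big)_k.$$

*Proof.* (1) Let $\Lambda$ be the set of $\lambda\ge0$ for which $(I+\lambda M)u=\mathbf 1$ has a non-negative solution. Take any such $\lambda$ and $u$, and define
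$$V(Y)=1-\lambda\sum_\ell c(Y,S_\ell)\frac{u_\ell}{q_\ell}.$$
Then $V=1$ on $S_0$ and $V=u_j$ on $S_j$. Since $u\ge0$, condition (4) gives $\Delta V\ge-\lambda V$ outside $S_0$. Thus $(1+\lambda)^{-\min\{t,T\}}V(X^{[t]})$ is a bounded supermartingale, and
$$0<\mathbb E_Y\big[(1+\lambda)^{-T}\big]\le u_j\le1\qquad(Y\in S_j).\tag{5}$$
In particular, every non-negative solution is strictly positive.

Suppose $I+\lambda M$ has a kernel vector $y\ne0$. Move from $u$ along $y$ or $-y$ until a coordinate first vanishes. The result is a non-negative solution that contradicts (5). So $I+\lambda M$ is invertible for all $\lambda\in\Lambda$.

The set $\Lambda$ contains $0$. It is closed, because the solutions lie in $[0,1]^K$. It is open in $[0,\infty)$, because the matrix is invertible and the solution is strictly positive. Hence $\Lambda=[0,\infty)$, and (5) proves (2). Markov's inequality gives the tail bound.

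(2) By Theorems 1 and 2, $M$ is an upper occupation matrix. Its diagonal entries are at least $1$, so $\lambda<1$. Then
$$\mathbb E_X\big[(1-\lambda)^{-T}\big]=\sum_{r\ge0}\lambda^r\mu_r(X)\le\big((I-\lambda M)^{-1}\mathbf 1\big)_k.$$
Markov's inequality completes the proof. ∎

In part (1), the drift conditions cannot be replaced by $c_{k,\ell}\le h^{\min}_{k,\ell}$. Let state $3$ move to $0$ or $2$ with equal probability, and let $2\to1\to0$ deterministically. Take $c_{3,2}=c_{3,1}=1/2$, all other off-diagonal coefficients zero, and $q_\ell=1$. With $z=1/(1+\lambda)<1$, inequality (2) would read $(z+z^3)/2\le z^2$, which is false.

### C. Explicit Coefficients

For the visit probabilities of [4], the inverse matrices can be evaluated. Given $c_\ell\in[0,1]$ and $q_\ell>0$, put
$$d_k=\frac1{q_k}+\sum_{\ell=1}^{k-1}\frac{c_\ell}{q_\ell},\qquad \nu_k=\frac1{q_k^2}+\sum_{\ell=1}^{k-1}\frac{c_\ell(2-c_\ell)}{q_\ell^2}.$$

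**Corollary 1.** Let $X\in S_k$ with $k\ge1$, and let $\delta>0$.

(1) Suppose that, for every $\ell\ge1$,
$$\begin{aligned}c_\ell\,p(Y,S_{[0,\ell]})&\le p(Y,S_\ell)&&(Y\in S_{[\ell+1,K]}),\\ p(Y,S_{[0,\ell-1]})+(1-c_\ell)p(Y,S_{[\ell+1,K]})&\le q_\ell&&(Y\in S_\ell).\end{aligned}$$
Then $\Pr_X(T\le d_k-\delta)\le\exp(-\delta^2/(2\nu_k))$.

(2) If the level index never increases and both inequalities are reversed, then
$$\Pr\nolimits_X(T\ge d_k+\delta)\le\exp\Big(-\frac\delta4\min\{\delta/\nu_k,q_1,\ldots,q_K\}\Big).$$

*Proof.* Set $c_{k,\ell}=c_\ell$ for $k>\ell$ and $c_{k,\ell}=0$ for $k<\ell$. The hypotheses make this a lower or an upper system. Forward substitution gives
$$\big((I+\lambda M)^{-1}\mathbf 1\big)_k=\frac1{1+\lambda/q_k}\prod_{\ell=1}^{k-1}\frac{1+(1-c_\ell)\lambda/q_\ell}{1+\lambda/q_\ell}.\tag{6}$$

(1) Integrating $1/(1+y)\ge1-y$ over $[(1-c)x,x]$ gives
$$\ln\frac{1+(1-c)x}{1+x}\le-cx+\frac{c(2-c)x^2}2.$$
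So (6) is at most $\exp(-\lambda d_k+\lambda^2\nu_k/2)$. Apply Theorem 3(1) with $\lambda=\delta/\nu_k$.

(2) Replace $\lambda$ by $-\lambda$ and use $1/(1-y)\le1+2y$ on $[0,1/2]$. For $0\le\lambda\le\min_\ell q_\ell/2$, this bounds (6) by $\exp(\lambda d_k+\lambda^2\nu_k)$. Apply Theorem 3(2) with $\lambda=\frac12\min\{\delta/\nu_k,q_1,\ldots,q_K\}$. ∎

For an elitist EA and $c_\ell=1$, these are Witt's bounds [7, Theorem 2]. Part (1) also permits skipped levels and backward moves.

## VI. Application to the Knapsack Problem

This section analyzes a class of instances that is not level-based, using levels that can be revisited.

### A. The Problem and the Result

Let $v_1\ge\cdots\ge v_n>0$ and $B\in\{1,\ldots,n-1\}$. The problem is
$$\max f(x)=\sum_{i=1}^nv_ix_i\quad\text{subject to}\quad|x|=\sum_{i=1}^nx_i\le B,\quad x\in\{0,1\}^n.$$

We study the (1+1) EA with feasibility rules [1, Algorithm 1]. It flips each bit independently with probability $1/n$ and keeps the better of parent and offspring. Feasible solutions beat infeasible ones. Two feasible solutions are compared by $f$, and two infeasible ones by their constraint violation. Ties may be broken by any fixed rule.

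Put $B^*=\min\{B,n-B\}$. All asymptotic estimates are uniform in $B$ and the values.

**Theorem 4.** The (1+1) EA with feasibility rules has the following properties.

(1) From every initial state $X$, we have $m(X)=O(n^2)$ and $\Pr_X(T\ge tn^2)\le2e^{-\kappa t}$ for all $t\ge0$, with an absolute constant $\kappa>0$.

(2) If $v_B>v_{B+1}$, then every initial state satisfies
$$m(X)\le(1+o(1))\,en^2\sum_{\ell=1}^{B^*}\frac1{\ell^2},$$
with asymptotic equality for the empty knapsack.

(3) If also $B^*\to\infty$ and the EA starts from the empty knapsack, then $T/(en^2)$ converges in distribution and in all moments to $\sum_{\ell\ge1}\xi_\ell/\ell^2$. Here the $\xi_\ell$ are independent exponential variables of mean $1$.

The lower bound in (1) cannot give part (2), even with exact hitting probabilities. Take $B=n/2$, with $B$ items of value $2$ and $B$ of value $1$. Every feasible fitness value at least $2$ below the optimum is attained by a knapsack that is not full. Such a knapsack improves with probability at least $1/(2e)$. For every fitness level partition, the lower bound in (1) is therefore at most $en^2+2en$, which misses the factor $\pi^2/6$.

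### B. A Drift Function with Bounded Weights

Put $\theta=(v_B+v_{B+1})/2$. An item $j$ has *high*, *low* or *neutral* type according as $v_j>\theta$, $v_j<\theta$ or $v_j=\theta$. Its *cost* is $a_j=|v_j-\theta|$. Its *rank* $\rho_j$ is the number of items of the same type with strictly smaller cost.

A feasible solution $x$ has three kinds of *defects*:

- a *hole* is an unselected high item;
- an *extra* is a selected low item;
- a *vacancy* is one of the $s=B-|x|$ unused places.

A vacancy is given the index $0$, low type and cost $a_0=\theta$. It costs more than every low item. Writing $f(x)=\theta(B-s)+\sum_j(v_j-\theta)x_j$ shows that the optimal value minus $f(x)$ is the total cost of the defects.

Let $D=D(x)\le2n$ be the number of defects. Let $\rho=\rho(x)$ be the largest rank of a hole or extra, or $0$ if there is none.

**Lemma 1.** There is a function $\Phi$ on feasible solutions such that $D\le\Phi=O(D)$ and, at every non-optimal feasible solution,
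$$\Delta\Phi=\begin{cases}\Omega(D/n)&\text{if }s>0,\\ \Omega\big((D^2+\rho^{3/2}n^{-1/2})/n^2\big)&\text{if }s=0.\end{cases}$$

*Proof.* Let $\eta=10^{-2}$, $C=10^6$ and $N(\tau)=|\{1\le j\le n:a_j<\tau\}|$. For $a,\tau>0$ define
$$\gamma(\tau)=\exp\big(CN(\tau)/n+C\,\mathbf 1\{\theta<\tau\}\big),\qquad g(a)=\min_{\tau>0}\gamma(\tau)\max\{1,a/\tau\}.$$
Since $\gamma$ is a non-decreasing left-continuous step function, the minimum is attained at some $\tau\le a$. The function $g(a)$ is non-decreasing, $g(a)/a$ is non-increasing, and $1\le g(a)\le\gamma(a)\le e^{2C}$.

Put $\psi_j=\sqrt{\rho_j/n}$ for items and $\psi_0=1$. Let $\Phi$ be the sum over all defects of the weights
$$w_j=g(a_j)\big(1+\eta N(a_j)/n\big)+\psi_j/C.$$
The weights lie in $[1,3e^{2C}]$. Within each type, they are a non-decreasing function of the cost.

*Step 1: the increase caused by one mutation.* Let $F$ be the set of flipped bits. Let $H$ be the positive part of the change of $\Phi$, so that $H=0$ after a rejection. For an accepted mutation, let $R$ and $Q$ be the multisets of removed and created defects, counting only the net change in vacancies. Then $|R|,|Q|\le2|F|$ and
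$$\sum_{j\in Q}a_j\le\sum_{j\in R}a_j.\tag{7}$$
If $R$ is empty, so is $Q$. Otherwise choose a most costly $i\in R$ by a fixed rule, and say that $i$ *leads* the mutation.

Fix the leader $i$. Put $a=a_i$, and let $\tau\le a$ attain the minimum in $g(a)$. Call an item or vacancy *cheap* if its cost lies in $(0,\tau)$. In any set of cheap items, the $l$th most costly item $j$ has $N(a_j)\le N(\tau)-l$. Since $\gamma(\tau)\le g(a)$, it satisfies
$$g(a_j)\le g(a)e^{-Cl/n}.\tag{8}$$
Thus $g(a_j)$ sums to at most $ng(a)/C$ over all cheap items. Likewise, a cheap vacancy has $g(a_0)\le e^{-C}g(a)$.

A created defect that is not cheap has $g(a_j)\le a_jg(a)/a$. A removed defect has $g(a_j)\ge a_jg(a)/a$. So (7) gives
$$\sum_{j\in Q}g(a_j)\le\sum_{j\in R}g(a_j)+W,\qquad W:=\sum_{j\in Q\text{ cheap}}g(a_j).\tag{9}$$
It follows that $H\le\eta|R|g(a)+2W+|Q|/C$.

Let $\mathcal E$ be the event that one or two specified items flip, each a current defect or neutral. Given $\mathcal E$, the mean of $|F|$ is at most $3$, and every item that can become a defect still flips with probability $1/n$. Hence
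$$\mathbb E\big[H\,\mathbf 1\{i\text{ leads}\}\mid\mathcal E\big]\le(6\eta+10/C)g(a)\le\frac{g(a)}{4e}.\tag{10}$$

*Step 2: moves that delete a defect.* From now on, $i$ ranges over the holes, the extras and, if $s>0$, the index $0$. Put $\pi_i=1/n$ for items and $\pi_0=1$.

The *partners* of a hole are the selected items that are not high. The partners of an extra or vacancy are the unselected items that are not low. A *cancellation* of $i$ flips exactly $i$ and one partner, or only the partner if $i=0$. When $s>0$, flipping a hole alone also counts as a cancellation of that hole.

Cancellations strictly improve $f$. A move that cancels two defects lowers $\Phi$ by the sum of their weights. If $\alpha_i$ is the probability of a cancellation of $i$, these moves therefore contribute $\sum_i\alpha_iw_i$ to the drift.

If $i$ is a hole and $s>0$, then $\alpha_i\ge1/(en)$. By (10), the mutations led by $i$ contribute at most $\alpha_iw_i/4$ to $\mathbb E[H]$. We exclude this case from the rest of Steps 2 and 3.

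Let $D_+$ and $D_-$ count the high and low defects. At most $B$ items are high, so when $s=0$ a hole has at least $D_+$ partners. At least $B$ items are not low and exactly $B-D_-$ of them are selected, so a low defect has at least $D_-$ partners. In both cases the partners include all defects of the opposite type. Their number $P_i$ thus satisfies
$$P_i\ge\max\{D_+,D_-\}\ge D/2,\qquad\alpha_i\ge\frac{\pi_iP_i}{en}.\tag{11}$$

Let $Z_i$ consist of the partners of $i$ and all holes and extras other than $i$. Then $|Z_i|\le2P_i$. By (10) and a union bound, the mutations led by $i$ that flip an item of $Z_i$ contribute at most
$$\frac{\pi_i|Z_i|}{n}\cdot\frac{g(a)}{4e}\le\frac{\alpha_iw_i}2$$
to $\mathbb E[H]$.

*Step 3: moves that lower the cost of a defect.* Let $J=J_i$ be the set of non-defect items that have the type of $i$ and cost less than $a$. Let $b$ be the number of cheap items in $J$, and put
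$$u=|J|/n,\qquad z=1-e^{-Cb/n}.$$

A *shift* flips exactly $i$ and some $j\in J$, or only $j$ if $i=0$. Shifts strictly improve $f$, differ from cancellations, and differ for different $i$. A shift lowers $\Phi$ by
$$w_i-w_j\ge\eta g(a)\frac{N(a)-N(a_j)}n+g(a)-g(a_j)+\frac{\psi_i-\psi_j}C.$$
The $l$th most costly item of $J$ has $N(a)-N(a_j)\ge l$. For the cheap items, use (8) and
$$\frac1n\sum_{l=1}^b(1-e^{-Cl/n})\ge\int_0^{b/n}(1-e^{-Cy})e^{-Cy}\,dy=\frac{z^2}{2C}.$$
The shifts of $i$ therefore contribute to the drift at least
$$\frac{\pi_ig(a)}{2e}\Big(\eta u^2+\frac{z^2}C\Big)+\frac{\pi_i}{eCn}\sum_{j\in J}(\psi_i-\psi_j).\tag{12}$$

We show that the first term covers the remaining mutations led by $i$, namely those that flip no item of $Z_i$. There are three cases.

- If $i$ is a hole, then $R=\{i\}$ and only high items are dropped.
- If $i$ is an extra, no vacancy is removed, since it would lead the mutation. So $R=\{i\}$, no vacancy is created by (7), and only low items are added.
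- If $i=0$, then $R$ consists of vacancies and only low items are added.

Let $U$ be the set of flipped non-defect items of the type of $i$. In each case, counting added and dropped items shows that $|U|\ge|R|$, and that $Q$ consists of $U$ and at most $|U|-|R|$ defects of the opposite type.

If $|U|=1$, then $H=0$ by (7) and the monotonicity of the weights. If $|U|\ge2$, all items of $U$ cost less than $a$. This follows from (7) when $i\ne0$ and is automatic when $i=0$. Hence $U=F\cap J$. Write $Y=|F\cap J|$. All removed defects cost $a$, so (9) gives
$$H\le2W+\frac{|Q|}C+H',\qquad H'=\eta\sum_{j\in Q:\,a_j>a}g(a_j)\frac{N(a_j)-N(a)}n.$$

We bound these terms on the event $Y\ge2$, conditional on $i$ flipping if it is an item. We use $\mathbb E\binom Y2\le u^2/2$ and $\mathbb E\binom Y3\le u^3/6$.

- A cheap item of $J$ enters $W$ only if another item of $J$ flips too. By (8), these items contribute at most $g(a)uz/C$ to the expectation of $W$.
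- Cheap items outside $J$ flip independently of $Y$ and contribute at most $g(a)u^2/(2C)$.
- At most $Y-1\le\binom Y2$ vacancies are created. They contribute at most $g(a)e^{-C}u^2/2$.
- Since $|Q|\le2Y\le4\binom Y2$, the term $|Q|/C$ has expectation at most $2u^2/C$.
- If $H'>0$, then $|R|\ge2$ and a hole is created. So $Y\ge3$ and $|R|\le Y-1\le2\binom Y3$. By (7), the monotonicity of $g(a)/a$ and $N(a)\ge|J|$, we have $H'\le\eta(1-u)|R|g(a)$. Its expectation is at most $\eta g(a)(1-u)u^3/3\le\eta g(a)u^2/12$.

The remaining mutations led by $i$ thus contribute to $\mathbb E[H]$ at most
$$\pi_ig(a)\Big(\frac{2uz+4u^2}C+\frac{\eta u^2}{12}\Big)\le\frac{\pi_ig(a)}{10}\Big(\eta u^2+\frac{z^2}C\Big).$$
Here we used $2uz/C\le(\eta u^2+z^2/C)/\sqrt{\eta C}$ and $\sqrt{\eta C}=100$. Since $1/10<1/(2e)$, the first term of (12) suffices.

*Step 4: conclusion.* Summing over $i$ gives $\Delta\Phi\ge\frac12\sum_i\alpha_i$. For $s>0$, the claim follows from (11) with $i=0$. For $s=0$, we also keep the second term of (12) for a defect $i$ of rank $\rho$:
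$$\Delta\Phi\ge\frac{D^2}{4en^2}+\frac1{eCn^2}\sum_{j\in J_i}(\psi_i-\psi_j).$$
If $\rho\ge2D$, then $|J_i|\ge\rho/2$, and the $l$th most costly item of $J_i$ has rank at most $\rho-l$. The sum is then at least
$$\frac{|J_i|^2}{4\sqrt{\rho n}}\ge\frac{\rho^{3/2}}{16\sqrt n}.$$
If $\rho<2D$, then $\rho^{3/2}n^{-1/2}\le\rho\le2D^2$, and the first term suffices. ∎

*Proof of Theorem 4(1).* While the solution is infeasible, $|x|$ never increases, and it decreases with probability at least $|x|/(en)$. Feasibility is thus reached in expected time $O(n\log n)$, and it is never lost.

On feasible non-optimal solutions, Lemma 1 gives $\Delta\Phi=\Omega(\Phi^2/n^2)$. By concavity, $V=\Phi/(1+\Phi)\le1$ satisfies
$$\Delta V\ge\frac{\Delta\Phi}{(1+\Phi)^2}=\Omega(n^{-2}).$$
Proposition 1 now gives $m(X)\le An^2$ for all $X$, with an absolute constant $A\ge1$.

Theorem 1 with one non-optimal level gives $\mu_r(X)\le(An^2)^r$. Hence $\mathbb E_X[(1-\lambda)^{-T}]\le2$ for $\lambda=1/(2An^2)$, and Markov's inequality gives the tail bound. ∎

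### C. Levels and Escape Probabilities

From now on, assume $v_B>v_{B+1}$. No item is neutral, so a feasible solution has equally many high and low defects.

Put $L=\min\{B^*,\lfloor n^{1/20}\rfloor\}$ and $K=L+1$. For $1\le\ell\le L$, define
$$S_\ell=\{x:\ |x|=B,\ x\text{ has }\ell\text{ holes},\ \rho(x)\le n^{2/5}\}.$$
Let $S_K$ contain all other non-optimal solutions.

**Lemma 2.** There is $\varepsilon=O(n^{-1/5}\log n)$ such that the following hold.

(1) For every $X$, we have $G(X,S_K)=O(n^{39/20}\log n)$.

(2) For $1\le k,\ell\le L$, we have $h^{\min}_{k,\ell}\ge1-\varepsilon$ if $\ell\le k$, and $h^{\max}_{k,\ell}\le\varepsilon$ if $\ell>k$.

(3) For $1\le\ell\le L$, both $q^{\min}_\ell$ and $q^{\max}_\ell$ equal $(1+O(\varepsilon))\ell^2/(en^2)$.

*Proof.* (1) A feasible solution in $S_K$ has $s>0$, $D>n^{1/20}$ or $\rho>n^{2/5}$. The function $V=\ln(1+\Phi)=O(\log n)$ satisfies $\Delta V\ge\Delta\Phi/(1+\Phi)\ge0$. By Lemma 1, this drift is $\Omega(n^{-39/20})$ in all three cases. In the last case we use $D+n^{1/10}/D\ge2n^{1/20}$. Apply Proposition 1 and add the time spent in infeasible solutions.

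(2) Let $X\in S_\ell$ with $\ell\le L$. Call an item *special* if it is a defect or costs strictly less than some defect of its type. There are at most $2\ell+2\rho=O(n^{2/5})$ special items. The probability of flipping a defect and at least two further special items is therefore $O(\ell n^{-11/5})$.

Consider any other accepted mutation. It changes the numbers of high and low defects by the same integer $\delta$. If it flips no defect, (7) shows that nothing changes.

If it flips exactly one defect, then $\delta\ge0$ and it creates $1+\delta$ defects of that type. By (7), none of these is a vacancy. If $\delta\ge1$, two of them cost strictly less than the flipped defect and are special, which was excluded. So one defect is replaced by an item of the same type and no larger rank, and the chain stays in $S_\ell$.

If it flips two defects, it flips no other special item. Each created defect then costs at least as much as every current defect of its type. By (7), $\delta\le0$. If $\delta=0$, each created defect has the cost of a removed defect of its type, and the chain stays in $S_\ell$. If $\delta<0$, the mutation flips exactly one hole and one extra and nothing else, and it leads to $S_{\ell-1}$.

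The mutations of this last kind have total probability $\beta_\ell=\ell^2n^{-2}(1-1/n)^{n-2}$. Thus
$$\beta_\ell\le p(X,S_{\ell-1})\le1-p(X,S_\ell)\le\beta_\ell\big(1+O(n^{-1/5}/\ell)\big).$$
On leaving $S_\ell$, the chain misses $S_{\ell-1}$ with probability $O(n^{-1/5}/\ell)$. Summing over $\ell$, the chain started in $S_k$ visits exactly $S_k,S_{k-1},\ldots,S_0$, in this order, with probability at least $1-\varepsilon$.

(3) By part (2), $(1-\varepsilon)\beta_\ell\le q(X)\le1-p(X,S_\ell)$. ∎

### D. Hitting Probability from the Empty Knapsack

**Lemma 3.** For every fixed $j\ge1$, uniformly over instances with $B^*\ge j$, we have $h(0^n,S_j)=1-o(1)$.

*Proof.* If $B\le\sqrt n$, put $t_0=0$ and $t_1=\lceil\ln n\rceil$. Otherwise put $t_0=\lceil(n\ln n)/8\rceil$ and $t_1=2t_0$.

First, $\mathbb E[\Phi(X^{[t_0]})]=o(n)$. In the first case this holds because $\Phi=O(B)$. In the second, Lemma 1 and Jensen's inequality show that $y_t=\mathbb E[\Phi(X^{[t]})]$ satisfies $y_{t+1}\le y_t-\Omega(y_t^2/n^2)$. Hence $y_t=O(n^2/t)$.

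Secondly, with probability $1-o(1)$, at least $j$ high items are never flipped up to time $t_1$, and so remain holes. In the first case, the probability of flipping any high item is at most $Bt_1/n=o(1)$. In the second, the number of unflipped high items is binomial with mean at least $(1-o(1))n^{1/4}$.

Thirdly, call a step a *setback* if it starts in $S_K$ at a time $t\ge t_0$, decreases the number of extras, and leaves fewer than $j$ of them. Suppose there are currently $b$ extras.

- If $b>j$, a setback flips at least $i=b-j+1\ge2$ extras. Its probability is at most $\binom{j-1+i}{i}n^{-i}\le(j/n)^2$.
- If $b\le j$, a setback flips an extra and another defect, since otherwise it would add no item and be rejected. Its probability is at most $jD/n^2$. This is $O(n^{-2})$ if $s=0$, and $O(\Delta\Phi/n)$ if $s>0$.

By Proposition 1 and Lemma 2(1), the expected number of setbacks is
$$O\big(G(0^n,S_K)/n^2+\mathbb E[\Phi(X^{[t_0]})]/n\big)=o(1).$$

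A feasible solution with at least $j$ holes and fewer than $j$ extras has a vacancy, so it lies in $S_K$. It gains an extra with probability at least $(n-B-j+1)/(en)$. In both cases, this probability times $t_1-t_0$ tends to infinity. By comparison with a binomial variable and the absence of setbacks, the chain has at least $j$ extras at some time in $[t_0,t_1]$, with probability $1-o(1)$.

From the first such time on, unless a setback occurs, the first state outside $S_K$ lies in some $S_k$ with $j\le k\le L$. Lemma 2(2) and the strong Markov property complete the proof. ∎

### E. Moments and Limit Distribution

*Proof of Theorem 4(2) and (3).* Fix $r\ge1$ and put
$$\zeta_r(j)=\sum_{j\ge\ell_1\ge\cdots\ge\ell_r\ge1}(\ell_1\cdots\ell_r)^{-2}.$$

Form an upper occupation matrix $M$, using (3) for columns $1,\ldots,L$ and Lemma 2(1) for column $K$. By Lemma 2, $M/(en^2)\le M'+M''$ entrywise. Here
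$$M'_{k,\ell}=\ell^{-2}\,\mathbf 1\{\ell\le\min(k,L)\},$$
and $M''$ is non-negative with row sums uniformly $o(1)$. The row sums of $M'$ are at most $\pi^2/6$. Theorem 1(2) therefore gives, for every $X$,
$$\mu_r(X)\le(en^2)^r\big(\zeta_r(B^*)+o(1)\big).$$

For fixed $j\le B^*$, Theorem 1(1) and Lemma 2 give $\mu_r\ge(1-o(1))(en^2)^r\zeta_r(j)$ on $S_j$. By Lemma 3, the same bound holds at $0^n$. Take $j=\min\{B^*,j_0\}$ and let $j_0\to\infty$ after $n\to\infty$. Since $1\le\zeta_r(j)\le\zeta_r(\infty)<\infty$, we obtain
$$\mu_r(0^n)=(1+o(1))(en^2)^r\zeta_r(B^*).$$
The case $r=1$ proves part (2).

Now let $B^*\to\infty$. The polynomial $r!\binom{T+r-1}{r}$ in $T$ is monic of degree $r$, so the $r$th moment of $T/(en^2)$ tends to $r!\,\zeta_r(\infty)$. These are the moments of $\sum_\ell\xi_\ell/\ell^2$, whose moment generating function is $\prod_\ell(1-\lambda/\ell^2)^{-1}$. This function is finite near $0$, so the moments determine the distribution, and part (3) follows. ∎

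## VII. Conclusions

The linear bounds of [1] extend to non-elitist EAs and arbitrary partitions once leaving probabilities are replaced by escape probabilities. The same coefficients bound every moment, and their drift conditions give both tails. For the knapsack problem with unit weights, a drift function with bounded weights proves the conjectured bound $O(n^2)$. Collecting atypical states in one level then makes the upper and lower moment bounds agree asymptotically.

Tightness still depends on a suitable choice of levels. For the knapsack problem, the exact constant is proved here for a unique optimum and the empty initial knapsack. The matching lower bound under random initialization, and the constant when $v_B=v_{B+1}$, are left open.
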